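# Minimax Estimation of the Density of Individual Treatment Effects in Nonseparable Triangular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the triangular model with a binary treatment and a binary instrument, Feng, Vuong, and Xu (2020) use estimated individual treatment effects (ITEs) to recover a $P$-smooth ITE density at the rate $(\log n/n)^{P/(2P+2)}$. Ma, Marmer, and Yu (2023) raise the exponent to $P/(2P+1)$ when the primitives of the model are as smooth as the density. This paper asks how smooth the primitives have to be. We show that if the outcome densities and selection probabilities are Hölder continuous of order $\beta$, the minimax rate in the sup-norm is
$$\max\left\{(\log n/n)^{P/(2P+1)},\; n^{-P/(2P+2-2\beta)}\right\}.$$
Hence half a derivative is necessary and sufficient for the faster rate, whatever the value of $P\ge1$, and no estimator improves the original exponent under the original assumptions. The same threshold governs the asymptotic distribution. We also construct a uniform confidence band that is valid in finite samples and has the optimal order of width for all $\beta$ simultaneously.

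## 1 Introduction

The distribution of gains from a program is often more informative than their average (Heckman, Smith, and Clements, 1997). Vuong and Xu (2017) show that under rank invariance, a binary instrument identifies the individual treatment effect (ITE) of a binary endogenous treatment. Feng, Vuong, and Xu (2020, FVX, hereafter) estimate each ITE at the root $n$ rate and apply a kernel density estimator to the resulting pseudo ITEs. Ma, Marmer, and Yu (2023, MMY, hereafter) derive the asymptotic distribution of this estimator and provide bootstrap confidence bands.

The two papers obtain different rates for the same estimator. FVX assume that the ITE density has $P$ derivatives and obtain $(\log n/n)^{P/(2P+2)}$. MMY obtain $(\log n/n)^{P/(2P+1)}$, which would be optimal even if the ITEs were observed (Stone, 1982). However, MMY require $P+1$ derivatives of the outcome function and of the joint distribution function of the disturbances, and they regard these conditions as seemingly minimal. Effects can be smoothly distributed without them. For example, a notch in the income distribution may be common to both potential outcomes, or compliance may change abruptly at some level of ability. It is therefore natural to ask whether the faster rate comes from the sharper proof or from the stronger assumptions.

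We first answer this question by finding the minimax rate. Suppose that the ITE density has smoothness $P$ and the primitives have smoothness $\beta\in[0,1]$. The rate is
$$r_n(\beta):=\max\left\{\left(\frac{\log n}{n}\right)^{P/(2P+1)},\; n^{-P/(2P+2-2\beta)}\right\},\tag{1}$$
and the FVX estimator attains it. The rate of MMY is thus available exactly when $\beta\ge1/2$. At $\beta=0$ the exponent of FVX is sharp, although their logarithmic factor can be dropped. The lower bound holds in a randomized experiment, and it also holds when only the compliance probability is rough.

The threshold has a simple explanation. Ma, Marmer, and Yu (2025) show that the first-stage error in the empirical distribution function of the pseudo ITEs is asymptotically a sum of terms of the form $n^{-1/2}\times\text{weight}\times\text{Brownian bridge}$. A kernel estimator with bandwidth $h$ differentiates this product at scale $h$. The bridge contributes $(nh)^{-1/2}$, which is the term discovered by MMY. The weight depends on the primitives and contributes $n^{-1/2}h^{\beta-1}$, which dominates once the primitives are rougher than a Brownian path. We show that the limit law of MMY extends to all $\beta>1/2$ and can fail for every $\beta<1/2$.

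The paper's second contribution is a uniform confidence band (UCB) that needs no knowledge of $\beta$. Its coverage guarantee holds for every sample size and uses neither smoothness of the primitives nor relevance of the instrument. Its width is of order $r_n(\beta)$ whenever the primitives have smoothness $\beta$.

Our results relate to the literature on smooth effects with rough nuisance functions. For conditional average effects, Kennedy, Balakrishnan, Robins, and Wasserman (2024) and Liu and Neykov (2026) find thresholds caused by second-order biases, and their lower bounds use mixtures of many hypotheses. Here the obstruction is a first-order error, and two hypotheses at the parametric distance suffice. Our UCB builds on the inversion of two-sample statistics by Doksum and Sievers (1976) and Switzer (1976), on the finite-sample pivots for instrumental quantile models of Chernozhukov, Hansen, and Jansson (2009), and on the multiscale approach of Dümbgen and Walther (2008).

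Section 2 reviews the model and the estimator. Section 3 gives the upper bound, the lower bound and the limit laws. Section 4 develops the UCB. All proofs are in the appendices.

## 2 Model and the FVX estimator

FVX and MMY allow discrete covariates and estimate the ITEs cell by cell. We fix a cell and drop the covariates. The model is
$$Y=g(D,\epsilon),\qquad D=\mathbf 1(\eta\le s(Z)),\tag{2}$$
where $Z\in\{0,1\}$, $s(0)\le s(1)$, $\epsilon$ is continuously distributed, and $g(d,\cdot)$ is strictly increasing. The rank $U:=F_\epsilon(\epsilon)$ is uniform on $[0,1]$. If $q_d$ is the quantile function of $g(d,\epsilon)$, then $Y=q_D(U)$, and the ITE is
$$\Delta=\delta(U),\qquad \delta:=q_1-q_0 .$$
The probabilities of being an always-taker and a complier at rank $u$ are
$$a(u):=\Pr[\eta\le s(0)\mid U=u],\qquad c(u):=\Pr[s(0)<\eta\le s(1)\mid U=u].$$
We call $q_0',q_1',a,c$ the *primitives*. Note that $1/q_d'(u)$ is the density of the potential outcome at $q_d(u)$. Let $p:=\Pr[Z=1]$ and $\mu_d(u):=\Pr[D=d\mid U=u]$, so that $\mu_1=a+pc=1-\mu_0$.

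The data are $(Y_i,D_i,Z_i)$, $i\le n$. Let $n_z:=\sum_i\mathbf 1(Z_i=z)$, $d':=1-d$ and
$$\widehat G_d(y):=\frac1{n_d}\sum_{i}\mathbf 1(Y_i\le y,D_i=d,Z_i=d)-\frac1{n_{d'}}\sum_{i}\mathbf 1(Y_i\le y,D_i=d,Z_i=d').$$
The estimated counterfactual mapping is
$$\widehat\phi_d(y)\in\operatorname*{argmin}_{t\in[q_d(0),q_d(1)]}\int_{q_d(0)}^t\{\widehat G_d(x)-\widehat G_{d'}(y)\}\,dx .\tag{3}$$
Differentiation in $t$ shows that the criterion used by FVX and MMY is twice this integral plus a term free of $t$. With $K_h(x):=K(x/h)/h$, the pseudo ITEs and the FVX estimator are
$$\widehat\Delta_i:=D_i\{Y_i-\widehat\phi_0(Y_i)\}+(1-D_i)\{\widehat\phi_1(Y_i)-Y_i\},\qquad \widehat f_h(v):=\frac1n\sum_iK_h(\widehat\Delta_i-v).$$
MMY leave observation $i$ out of (3). Our results hold for both versions and for any minimizer. If a denominator vanishes, set $\widehat\Delta_i=0$.

Let $\mathcal X_i$ be the set of effects $x$ for which the counterfactual outcome $Y_i+(1-2D_i)x$ lies in its support $[q_{1-D_i}(0),q_{1-D_i}(1)]$. For $x\in\mathcal X_i$, define
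$$T_i(x):=\widehat G_1(Y_i+(1-D_i)x)-\widehat G_0(Y_i-D_ix).$$
The pseudo ITE approximately solves $T_i(x)=0$, whereas the true ITE satisfies
$$T_i(\Delta_i)=H(U_i),\qquad H(u):=\frac1{n_1}\sum_{l:Z_l=1}\mathbf 1(U_l\le u)-\frac1{n_0}\sum_{l:Z_l=0}\mathbf 1(U_l\le u).\tag{4}$$
The process $H$ also drives the linearizations in FVX and MMY. We use the exact identity (4).

## 3 Minimax rate and asymptotic properties of the FVX estimator

### 3.1 Assumptions

For $\gamma>0$ and $k=\lceil\gamma\rceil-1$, let $|\varphi|_\gamma$ be the maximum of the sup-norms of $\varphi,\dots,\varphi^{(k)}$ and the Hölder constant of order $\gamma-k$ of $\varphi^{(k)}$. Fix a real number $P\ge1$, an interval $I=[\underline v,\overline v]$ of positive length, and a margin $h_0>0$. Put $J:=[\underline v-h_0,\overline v+h_0]$ and let $\|\cdot\|_I$ be the sup-norm on $I$.

**Assumption 1 (Model and ITE density).** *(a) The data are i.i.d. from (2), and $Z$ is independent of $(\epsilon,\eta)$. Each $q_d$ is continuous and strictly increasing on $[0,1]$, with known end points. (b) On $J$, the ITE has a density $f$ with $|f|_P\le L$.*

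**Assumption 2 (Primitives).** *(a) $\kappa\le p\le1-\kappa$ and $c\ge\kappa$ for some $\kappa>0$. Each $q_d$ is continuously differentiable with $\kappa\le q_d'\le1/\kappa$. (b) Each primitive $\varphi$ satisfies $|\varphi(u)-\varphi(\tilde u)|\le|u-\tilde u|^\beta/\kappa$ for $u\neq\tilde u$. (c) $\delta(0),\delta(1)\notin J$.*

Let $\mathcal M_\beta$ be the class of models that satisfy both assumptions with given constants. Part (b) of Assumption 2 is vacuous when $\beta=0$. Part (c) holds under Assumption 2 of MMY whenever $J$ is interior to the support of the ITE. MMY also assume that $\delta$ is piecewise monotone. We do not need to assume this, because it is automatic on the relevant set of ranks (Lemma 1). In particular, for $v\in I$ the equation $\delta(u)=v$ has finitely many solutions $u_1,\dots,u_m$, and $\delta'(u_j)\neq0$.

**Assumption 3 (Kernel).** *$K$ is supported on $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$. Moreover, $\int K=1$ and $\int x^jK(x)dx=0$ for all integers $1\le j<P$.*

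### 3.2 Rate of convergence and lower bound

Let $\mathcal H_n:=[n^{-1/2}\log n,\,1/\log n]$.

**Theorem 1.** *Suppose that Assumption 3 holds. There is a constant $C$ such that for all large $n$, all $\beta\in[0,1]$ and all $h\in\mathcal H_n$,*
$$\sup_{\mathcal M_\beta}\mathrm E\|\widehat f_h-f\|_I\le C\left(h^P+\sqrt{\frac{\log n}{nh}}+\frac{h^{\beta-1}}{\sqrt n}\right).$$
*For $h=r_n(\beta)^{1/P}$, the right-hand side is at most $3Cr_n(\beta)$.*

**Remark 1.** For $\beta\ge1/2$ this is the bound in Theorem 1 of MMY. It now holds uniformly over the class, with half a derivative of the primitives in place of $P$, and without their condition $nh^3/\log n\to\infty$. For $\beta=0$ it removes the logarithm from the rate of FVX.

The third term might appear to be a defect of this particular estimator. To show that it is not, we consider two subclasses of $\mathcal M_\beta$, both with increasing $\delta$:

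- $\mathcal M_\beta^{\mathsf{exp}}$ consists of randomized experiments, $D=Z$, so only the outcome densities can be rough.
- $\mathcal M_\beta^{\mathsf{sel}}$ consists of models with $a=0$ and $|q_0|_{P+1},|q_1|_{P+1}\le3$, so only the compliance probability can be rough.

The conditions on the constants below ensure that the classes contain perturbations of the model $q_0(u)=u$, $q_1(u)=2u$.

**Theorem 2.** *Suppose that $J\subset(0,1)$, $L\ge2$, $\kappa\le1/4$ and $\beta\in[0,1]$.*

*(a) Let $\mathcal N$ be either subclass. There is a constant $C$ such that for all large $n$,*
$$\inf_{\check f}\sup_{\mathcal N}\Pr\left[\|\check f-f\|_I\ge r_n(\beta)/C\right]\ge1/3,$$
*where the infimum is over all estimators. If $\beta<1/2$, the same holds for the error at any fixed $v\in I$.*

*(b) Let $\beta<1/2$, $v\in I$ and $\xi_n\downarrow0$. For every sequence of estimators $\check f_n$, there is a single model in $\mathcal M_\beta^{\mathsf{exp}}$ under which*
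$$\Pr\left[|\check f_n(v)-f(v)|>\xi_nr_n(\beta)\right]>1/3\quad\text{for infinitely many }n.$$

**Remark 2.** Theorems 1 and 2 show that (1) is the minimax rate, including its logarithmic factor. For $P=2$, it equals $n^{-1/3}$ at $\beta=0$, $n^{-4/11}$ at $\beta=1/4$, and $(\log n/n)^{2/5}$ for $\beta\ge1/2$. Below the threshold, estimating the whole curve is no harder than estimating one of its values.

**Remark 3.** Part (b) shows that the slow rate does not depend on letting the model change with $n$. For integer $P$, the model it produces satisfies the assumptions of FVX. Taking $\beta=0$, no estimator is $O_p(n^{-\gamma})$ with $\gamma>P/(2P+2)$ at every model covered by their theorem.

### 3.3 Asymptotic distribution

Let $f_h(v):=\mathrm E K_h(\Delta-v)$ and $\chi:=(\mu_0q_1'+\mu_1q_0')/c$.

**Theorem 3.** *Suppose that Assumption 3 holds and $h=n^{-\lambda}$ with $0<\lambda<1/2$.*

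*(a) For any model in $\mathcal M_\beta$ with $\beta>1/2$ and any $v\in I$, $\sqrt{nh}\{\widehat f_h(v)-f_h(v)\}\to_d\mathrm N(0,\mathscr V)$, where*
$$\mathscr V=\left\{f(v)+\frac1{p(1-p)}\sum_{j=1}^m\frac{\chi(u_j)^2}{|\delta'(u_j)|^3}\right\}\int K^2 .$$

*(b) Let $0\le\beta<1/2$ and $p,v\in(0,1)$. Consider the model with $q_0(u)=u$, $q_1(u)=2u$, $a=0$, $c(u)=1/2$ for $u\le v$, and $c(u)=1/\{2+(u-v)^\beta\}$ for $u>v$. Then*
$$\sqrt n\,h^{1-\beta}\{\widehat f_h(v)-f(v)\}\to_d\mathrm N\left(0,\ \frac{4v(1-v)}{p(1-p)}\left(\int_0^1K'(x)x^\beta dx\right)^2\right).$$

**Remark 4.** $\mathscr V$ is the variance in Theorem 2 of MMY, written in terms of ranks. In (b), the outcome equation is linear and the ITE is uniformly distributed. The integral is nonzero for any nonnegative kernel with $K(0)>0$. Thus, with $h=n^{-1/5}$, a single jump in compliance raises the stochastic error from order $n^{-2/5}$ to order $n^{-3/10}$.

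## 4 Inference

By Theorem 3, even the order of the sampling error depends on the unknown $\beta$. We therefore use (4) to enclose the infeasible estimator $\widetilde f_h(v):=n^{-1}\sum_iK_h(\Delta_i-v)$ between two statistics. The construction relies on two distribution-free facts: $H$ is small, and $H$ is nearly constant among individuals with similar ranks. Using only the first fact would allow each ITE to move separately by $n^{-1/2}$, which costs $n^{-1/2}/h$ whatever the value of $\beta$.

A candidate effect $x\in\mathcal X_i$ implies the sample rank
$$R_i(x):=\sum_l\mathbf 1(D_l=1,\,Y_l\le Y_i+(1-D_i)x)+\sum_l\mathbf 1(D_l=0,\,Y_l\le Y_i-D_ix).$$
In particular, $R_i(\Delta_i)$ is the rank of $U_i$ among $U_1,\dots,U_n$. For $\alpha\in(0,1)$, define
$$\tau:=(n_0^{-1/2}+n_1^{-1/2})\sqrt{\tfrac12\log(4/\alpha)},\qquad b(N):=(n_0^{-1}+n_1^{-1})\sqrt{\tfrac32N\log n}.$$
Let $\mathbb U_n$ be the empirical distribution function of $n$ independent uniform variables. Let $\nu_n(x)$ be the $1-n^{-2}$ quantile of $\sup|\mathbb U_n(u)-\mathbb U_n(\tilde u)-u+\tilde u|$, where the supremum is over $u,\tilde u\in[0,1]$ with $|u-\tilde u|\le x$. Put
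$$\rho_h:=Lh^P\int|x|^P|K(x)|dx+\frac{\nu_n(Lh)}h\int|K'|.$$

**Algorithm 1 (Finite-sample confidence band).** For each $v\in I$ and each dyadic bandwidth $h=2^{-l}\in[1/n,h_0]$, $l\ge0$, perform Steps 1–3.

**Step 1:** Compute $S_i:=\{x\in\mathcal X_i:|T_i(x)|\le\tau\}$. Call $i$ *active* if $S_i$ meets $[v-h,v+h]$.

**Step 2:** For active $i$, let $\underline R_i$ and $\overline R_i$ be the minimum and maximum of $R_i$ on $S_i$. Sort the active individuals by $\underline R_i$, and start a new group whenever $\underline R_i$ increases by more than $n\sqrt h$. For each group $\mathcal G$, let $N_{\mathcal G}:=\max_{\mathcal G}\overline R_i-\min_{\mathcal G}\underline R_i$.

**Step 3:** Let $\underline f_h(v)$ and $\overline f_h(v)$ be the infimum and supremum of $n^{-1}\sum_{i\text{ active}}K_h(x_i-v)$ subject to
$$x_i\in S_i,\qquad |T_i(x_i)-T_l(x_l)|\le b(N_{\mathcal G})\quad\text{for all groups }\mathcal G\text{ and all }i,l\in\mathcal G.\tag{5}$$

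**Step 4:** Report $CB(v):=[0,L]\cap\bigcap_h[\underline f_h(v)-\rho_h,\ \overline f_h(v)+\rho_h]$.

If (5) is infeasible, the interval is empty. If $n_0n_1=0$, set $CB(v)=[0,L]$. Step 3 requires only a scalar search for each group. Indeed, (5) says that the values $T_i(x_i)$ in a group lie in $[t,t+b(N_{\mathcal G})]$ for some $t$, and given $t$ the problem separates across individuals.

**Theorem 4.** *Suppose that Assumption 3 holds.*

*(a) Under Assumption 1 alone, for every $n\geq2$,*
$$\Pr[f(v)\in CB(v)\text{ for all }v\in I]\ge1-\alpha-2/n.$$

*(b) For each $\kappa>0$, there is a constant $C$ such that for all large $n$ and all $\beta\in[0,1]$,*
$$\sup_{\mathcal M_\beta}\mathrm E\left[\sup_{v\in I}\operatorname{length}CB(v)\right]\le Cr_n(\beta).$$

**Remark 5.** Let $\alpha<1/3$. Applying Theorem 2(a) to the midpoint of a band shows that no band with uniform asymptotic coverage $1-\alpha$ on $\mathcal M_\beta$ has a smaller order of width, even if $\beta$ is known. Honest adaptation to the smoothness of the primitives thus costs nothing in rate. In contrast, honest adaptation to the smoothness of a density itself is generally impossible (Low, 1997), which is why $P$ and $L$ must be supplied. The band is conservative, and we make no claim about its constants.

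## References

Chernozhukov, V., C. Hansen, and M. Jansson (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152, 93–103.

Doksum, K. A. and G. L. Sievers (1976). Plotting with confidence: Graphical comparisons of two populations. *Biometrika* 63, 421–434.

Dümbgen, L. and G. Walther (2008). Multiscale inference about a density. *Annals of Statistics* 36, 1758–1785.

Feng, Q., Q. Vuong, and H. Xu (2020). Estimation of heterogeneous individual treatment effects with endogenous treatments. *Journal of the American Statistical Association* 115, 231–240.

Heckman, J. J., J. Smith, and N. Clements (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64, 487–535.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

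Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Liu, S. and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Ma, J., V. Marmer, and Z. Yu (2023). Inference on individual treatment effects in nonseparable triangular models. *Journal of Econometrics* 235, 2096–2124.

Ma, J., V. Marmer, and Z. Yu (2025). Inference on the distribution of individual treatment effects in nonseparable triangular models. arXiv:2509.15401.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

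Switzer, P. (1976). Confidence procedures for two-sample problems. *Biometrika* 63, 13–25.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8, 589–610.

## Appendix A Proofs of Theorems in Section 3

### A.1 Notation and lemmas

Assumptions 1–3 are maintained in this subsection. The constant $C$, the constants in $O(\cdot)$ and the meaning of "large $n$" depend only on $(P,L,\kappa,h_0,K)$. Let $\sigma:=\sqrt{\log n/n}$. Uniformly in $h\in\mathcal H_n$, we have $h\to0$ and $\sigma/h\to0$.

Put $G(u):=\int_0^uc$ and $\mathbb G_d:=\widehat G_d\circ q_d$. Then $H=\mathbb G_1-\mathbb G_0$, and both $\mathbb G_0$ and $\mathbb G_1$ have conditional mean $G$ given the instruments. Let $\mathbb P_n$ be the empirical measure of $(U_i,D_i)$ and $\mathbb P$ the law of $(U,D)$. The DKW inequality (Massart, 1990) states that the empirical distribution function of $N$ i.i.d. variables has sup-norm error above $x$ with probability at most $2e^{-2Nx^2}$.

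**Lemma 1.** *The set $\delta^{-1}(\operatorname{Int}J)$ is a union of $m\le1/(2\kappa h_0)$ disjoint open intervals. On each of them, $|\delta'|\ge1/L$ and $\delta$ is a bijection onto $\operatorname{Int}J$. For $v\in I$, each solution $u_j$ of $\delta(u)=v$ is at distance at least $\kappa h_0$ from the ends of its interval.*

**Proof.** Let $\delta(u)\in\operatorname{Int}J$, so that $u\in(0,1)$. Suppose that $|\delta'(u)|<\ell<1/L$. For small $x>0$, $\delta$ maps $[u-x,u+x]$ into a subinterval of $J$ of length $2\ell x$. Since $f\le L$, this gives $2x\le2L\ell x$, a contradiction. By continuity, $\delta'$ therefore has constant sign on each component of $\delta^{-1}(\operatorname{Int}J)$. The two ends of a component must then be mapped to the two ends of $J$. The remaining claims follow from $|\delta'|\le1/\kappa$. ∎

For $v\in I$ and $h\in\mathcal H_n$, let $A_j:=[u_j-3Lh,u_j+3Lh]$. For large $n$, the $A_j$ lie in different components and are bounded away from $0$ and $1$. Moreover,
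$$|\delta(u)-v|\ge3h\quad\text{unless $u$ is interior to some }A_j.\tag{6}$$

**Lemma 2.** *For large $n$, there is an event $\mathcal E_n$ of probability at least $1-n^{-2}$ on which the $U_i$ are distinct points of $(0,1)$, $\min(n_0,n_1)\ge\kappa n/2$, and for all $d$ and all intervals $A\subseteq[0,1]$ with end points $u,\tilde u$,*
$$|(\mathbb G_d-G)(\tilde u)-(\mathbb G_d-G)(u)|+|(\mathbb P_n-\mathbb P)(A\times\{d\})|\le C\left(\sigma\sqrt{|u-\tilde u|}+\sigma^2\right).$$

**Proof.** The bound on $n_0$ and $n_1$ fails with exponentially small probability. The event $\{U\in A,D=d\}$ has probability at most $|u-\tilde u|$, both unconditionally and given $Z=z$. By Bernstein's inequality, its frequency in the pooled sample, or in an arm of size at least $\kappa n/2$, deviates from its mean by more than the stated order with probability at most $n^{-6}$. Take a union bound over intervals with end points in $\{0,1/n,\dots,1\}$. Every interval lies between two such intervals, the inner one possibly empty, whose lengths differ by at most $2/n$. ∎

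On $\mathcal E_n$, we thus have
$$\|\mathbb G_d-G\|_\infty+\|H\|_\infty\le C\sigma,\qquad \sup_{u\in A_j}|H(u)-H(u_j)|\le C\sigma\sqrt h,\qquad \mathbb P_n(U\in A_j)\le Ch.\tag{7}$$

The next definition describes the effect of a first-stage error $t$ without linearizing in $t$. Let $e_d:=1-2d$ and $w_d:=q_{d'}'/c$. For $u\in A_j$ and $|t|\le\kappa^2h$, set
$$u^*:=G^{-1}(G(u)+e_dt),\qquad \delta_t(u,d):=\delta(u)+e_d\{q_{d'}(u^*)-q_{d'}(u)\}.$$
Since $G$ and $G^{-1}$ are Lipschitz, $\delta_t(u,d)$ is Lipschitz in $(t,u)$, with $|\delta_t-\delta|\le h$. Almost everywhere,
$$\partial_t\delta_t=w_d(u^*),\qquad \partial_u\delta_t=\delta'(u)+e_dc(u)\{w_d(u^*)-w_d(u)\}.\tag{8}$$

If $D_i=d$, each $x\in\mathcal X_i$ can be written as $x=\Delta_i+e_d\{q_{d'}(\tilde u)-q_{d'}(U_i)\}$ for a unique $\tilde u\in[0,1]$. Then
$$T_i(x)=H(U_i)+e_d\{\mathbb G_{d'}(\tilde u)-\mathbb G_{d'}(U_i)\}=e_d\{\mathbb G_{d'}(\tilde u)-\mathbb G_d(U_i)\}.\tag{9}$$

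**Lemma 3.** *On $\mathcal E_n$, let $x=\widehat\Delta_i$, or let $x\in\mathcal X_i$ satisfy $|T_i(x)|\le\sigma$. Then, for large $n$:*

*(a) $|\tilde u-U_i|+|x-\Delta_i|\le C\sigma$.*

*(b) If $U_i\in A_j$, then $x=\delta_{T_i(x)-H(U_i)}(U_i,D_i)+O(\sigma^{3/2})$ and $T_i(\widehat\Delta_i)=O(1/n)$.*

**Proof.** If $|T_i(x)|\le\sigma$, then (7) and (9) give $|G(\tilde u)-G(U_i)|\le C\sigma$, and (a) follows from $c\ge\kappa$.

Now let $x=\widehat\Delta_i$. The jumps of $\mathbb G_0$ and $\mathbb G_1$ are $O(1/n)$, and so is the effect of leaving out one observation. The one-sided first-order conditions in (3) therefore give
$$\mathbb G_{d'}(\tilde u)\ge\mathbb G_d(U_i)-C/n\ \text{ if }\tilde u<1,\qquad \mathbb G_{d'}(\tilde u)\le\mathbb G_d(U_i)+C/n\ \text{ if }\tilde u>0.$$
By (7), the first inequality yields $\tilde u\ge U_i-C\sigma$, which is trivial if $\tilde u=1$. The second yields $\tilde u\le U_i+C\sigma$ in the same way. This proves (a). If $U_i\in A_j$, then $0<\tilde u<1$, so both inequalities hold and $T_i(\widehat\Delta_i)=O(1/n)$.

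In either case, (9), part (a) and Lemma 2 give
$$G(\tilde u)=G(U_i)+e_d\{T_i(x)-H(U_i)\}+O(\sigma^{3/2}).$$
Apply the Lipschitz map $q_{d'}\circ G^{-1}$ to obtain (b). ∎

Define $\Phi_{j,t}(u,d):=K_h(\delta_t(u,d)-v)\mathbf 1(u\in A_j)$ and $\Lambda_j(t):=\mathbb P\Phi_{j,t}$. By (6), $\Phi_{j,t}$ vanishes at the ends of $A_j$, and $\sum_j\Lambda_j(0)=f_h(v)$.

**Lemma 4.** *Let $n$ be large and $|t|\le\kappa^2h$.*

*(a) $|\Lambda_j(t)-\Lambda_j(0)|\le C|t|h^{\beta-1}$.*

*(b) On $\mathcal E_n$, suppose that $x_i=\delta_t(U_i,D_i)+O(\sigma\sqrt h)$ for all $i$ with $U_i\in A_j$. Here $t$ and the $x_i$ may depend on the data. Then*
$$\frac1n\sum_{i:U_i\in A_j}K_h(x_i-v)=\Lambda_j(t)+O(\sigma/\sqrt h).$$

**Proof.** (a) Since $\Phi_{j,t}$ vanishes at the ends of $A_j$, we have $\int_{A_j}K_h'(\delta_t-v)\,\partial_u\delta_t\,du=0$. The function $\Lambda_j$ is Lipschitz, and we may subtract any multiple of this integral from its derivative. Hence, for almost every $t$,
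$$\Lambda_j'(t)=\sum_d\int_{A_j}K_h'(\delta_t(u,d)-v)B_t(u,d)\,du,\tag{10}$$
where
$$B_t(u,d):=\mu_d(u)w_d(u^*)-\frac{\mu_d(u_j)w_d(u_j)}{\delta'(u_j)}\,\partial_u\delta_t(u,d).$$
Both $u$ and $u^*$ are within $Ch$ of $u_j$. The functions $\mu_d,w_d,\delta'$ are bounded and $\beta$-Hölder, and $|\delta'(u_j)|\ge1/L$. By (8), $B_t=O(h^\beta)$. Since $|K_h'|\le Ch^{-2}$ and $A_j$ has length $6Lh$, we obtain $|\Lambda_j'|\le Ch^{\beta-1}$.

(b) By (7), replacing $x_i$ with $\delta_t(U_i,D_i)$ changes the average by $O(h^{-2}\cdot\sigma\sqrt h\cdot h)=O(\sigma/\sqrt h)$. Next, let $\Phi(\cdot,d)$ be $\ell$-Lipschitz and vanish outside $A_j$. Integration by parts and Lemma 2 give, on $\mathcal E_n$,
$$|(\mathbb P_n-\mathbb P)\Phi|\le C\ell h\cdot\sigma\sqrt h.\tag{11}$$
Apply this to $\Phi_{j,t}$ with $\ell=Ch^{-2}$. ∎

### A.2 Proofs

**Proof of Theorem 1.** Work on $\mathcal E_n$. By (6) and Lemma 3(a), only individuals with $U_i\in\bigcup_jA_j$ contribute to $\widehat f_h(v)$. For $U_i\in A_j$, Lemma 3(b) and (7) give $\widehat\Delta_i=\delta_{-H(u_j)}(U_i,D_i)+O(\sigma\sqrt h)$. By Lemma 4(b),
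$$\widehat f_h(v)-f_h(v)=\sum_{j=1}^m\{\Lambda_j(-H(u_j))-\Lambda_j(0)\}+O(\sigma/\sqrt h).\tag{12}$$
Taylor's formula and Assumption 3 give, for $h\le h_0$,
$$\|f_h-f\|_I\le Lh^P\int|x|^P|K(x)|dx.\tag{13}$$
By Lemma 4(a), on $\mathcal E_n$ and simultaneously for all $h\in\mathcal H_n$,
$$\|\widehat f_h-f\|_I\le C\left(h^P+\sigma/\sqrt h+\|H\|_\infty h^{\beta-1}\right).$$
The DKW inequality, applied conditionally on the instruments, gives $\mathrm E[\|H\|_\infty\mathbf 1_{\mathcal E_n}]\le Cn^{-1/2}$. Outside $\mathcal E_n$ the error is at most $C/h\le C\sqrt n$, which contributes $O(n^{-3/2})$ to the risk. ∎

**Proof of Theorem 2.** Constants in this proof may also depend on $\beta$, $I$, $v$ and the smooth functions chosen below.

*Step 1: Preliminaries.* All hypotheses have $\epsilon=U$, $g(d,\cdot)=q_d$, $p=1/2$ and $a=0$. Their outcome supports are $[0,1]$ and $[0,2]$. An experiment is obtained from an independent uniform $\eta$ with $s(0)=0$ and $s(1)=1$. Any compliance function with $|c-1/2|\le1/4$ is obtained from $s(0)=0$, $s(1)=1/2$ and the conditional density $1+\pi\{c(u)-1/2\}\cos(\pi\eta)$ of $\eta$ on $[0,1]$.

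We use three elementary facts.

(i) If $\Omega$ and its first $\lceil\gamma\rceil$ derivatives are bounded by $M$, then $|h^\gamma\Omega((\cdot-u_0)/h)|_\gamma\le2M$ for $h\le1$.

(ii) There is $\varepsilon_0\in(0,1/10)$ such that, if $\delta$ fixes $0$ and $1$ and $|\delta-\mathrm{id}|_{P+1}\le\varepsilon_0$, then $f=1/(\delta'\circ\delta^{-1})$ satisfies $|f|_P\le2$. Indeed, for $j\ge1$, $f^{(j)}\circ\delta$ is a polynomial in $1/\delta',\delta'',\dots,\delta^{(j+1)}$, and each of its terms contains a derivative of order at least two.

(iii) Suppose that the one-observation likelihood ratio of two models lies within $1\pm(8n)^{-1/2}$, and that their values of $f(v)$ differ by at least $2x$. The Kullback–Leibler divergence between the samples is then at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence any estimator errs by at least $x$ with probability at least $3/8$ under one of the two models.

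Fix $W\in C^\infty(\mathbb R)$ supported on $[-1,1]$, with $W'(0)=0$ and $W''(0)=1$. In Steps 2–4 we take $\beta<1/2$. Given $u_0\in(0,1)$, let $\psi$ be a smooth function with compact support in $(0,1)$ that equals one near $u_0$. Put
$$h:=n^{-1/(2P+2-2\beta)},\qquad\theta:=\vartheta n^{-1/2}=\vartheta h^{P+1-\beta},\qquad\varphi(u):=\varepsilon h^{1+\beta}W\left(\frac{u-u_0}h\right).$$
Here $\vartheta\in(0,1)$ is a small constant that depends only on $\psi$, and $\varepsilon$ is small with $\varepsilon\ge1/\log n$. For large $n$, $h^P=r_n(\beta)$. Also $\theta=o(h)$ and $\theta=o(\varepsilon h^P)$.

*Step 2: Randomized experiments.* Consider the Banach space obtained by completing the pairs of smooth functions that vanish at $0$ and $1$ under the norm $|\cdot|_{1+\beta}+|\cdot|_{P+1}$. Let $\mathcal B$ be the set of $(q_0,\delta)$ such that $(q_0-\mathrm{id},\delta-\mathrm{id})$ lies in its open ball of radius $\varepsilon_0$. By (ii), each element defines a model in $\mathcal M_\beta^{\mathsf{exp}}$ with $q_1=q_0+\delta$.

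Fix a smooth pair $(q_0,\delta)\in\mathcal B$. Let $u_0:=\delta^{-1}(v)$ and $\Theta:=\mathrm{id}+\theta\psi$. We compare the models with quantile functions
$$(q_0+\varphi,\ q_1+\varphi)\qquad\text{and}\qquad(q_0+\varphi,\ (q_1+\varphi)\circ\Theta).$$
They differ only in the treated outcome, which is the same increasing function of $U$ in the first model and of $\Theta(U)$ in the second. The density of $\Theta(U)$ is $1+O(\theta)$, so the likelihood ratio condition in (iii) holds for small $\vartheta$.

In the first model $\varphi$ cancels, and the effect function is $\delta$. For large $n$ we have $\varphi\circ\Theta=\varphi(\cdot+\theta)$. The effect function in the second model is therefore
$$\tilde\delta=\delta+(q_1\circ\Theta-q_1)+\varepsilon\vartheta h^{P+1}\Omega\left(\frac{\cdot-u_0}h\right),\qquad\Omega(y):=\int_0^1W'(y+x\theta/h)\,dx.$$
Since $q_1$ is smooth, $|q_1\circ\Theta-q_1|_{P+1}=O(\theta)$. By (i), both models are within $O(\varepsilon+\theta)$ of $(q_0,\delta)$. They belong to $\mathcal B$ when $\varepsilon$ is small and $n$ is large.

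Since $\|\tilde\delta-\delta\|_\infty=O(\theta)$, the point $\tilde u_0:=\tilde\delta^{-1}(v)$ equals $u_0+O(\theta)$. Thus $\Omega'((\tilde u_0-u_0)/h)\to1$, and
$$\tilde\delta'(\tilde u_0)-\delta'(u_0)=\varepsilon\vartheta h^P(1+o(1)).$$
The two values of $f(v)$ are the reciprocals of these derivatives, so they differ by at least $\varepsilon\vartheta h^P/2$. By (iii), under one of the two models,
$$\Pr\left[|\check f_n(v)-f(v)|\ge\varepsilon\vartheta r_n(\beta)/4\right]\ge3/8.\tag{14}$$
Taking $q_0=\delta=\mathrm{id}$ and a constant $\varepsilon$ proves (a) for $\mathcal M_\beta^{\mathsf{exp}}$ when $\beta<1/2$.

*Step 3: A single model.* Let $\mathcal F_N\subseteq\mathcal B$ be the set of models under which $\Pr[|\check f_n(v)-f(v)|>\xi_nr_n(\beta)]\le1/3$ for all $n\ge N$. Convergence in $\mathcal B$ implies convergence of $f(v)$. It also implies uniform convergence of the outcome densities, and hence convergence of the law of the sample in total variation. By Fatou's lemma, each of these probabilities is lower semicontinuous on $\mathcal B$, so $\mathcal F_N$ is closed.

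Any nonempty open subset of $\mathcal B$ contains a smooth pair. Apply Step 2 to that pair with $\varepsilon=\max\{\sqrt{\xi_n},1/\log n\}\to0$. For large $n$, both models lie in the open subset and $\varepsilon\vartheta/4>\xi_n$. By (14), one of them is not in $\mathcal F_N$. Thus each $\mathcal F_N$ is nowhere dense. By Baire's theorem, $\bigcup_N\mathcal F_N\ne\mathcal B$, which proves (b).

*Step 4: Rough compliance.* Let $u_0=v$. Both models have $q_0=\mathrm{id}$ and $c=1/2+\varphi'$, so that $G=\mathrm{id}/2+\varphi$. By (i), $c$ satisfies Assumption 2 for small $\varepsilon$. The first model has $q_1=2\,\mathrm{id}$. The second has
$$q_1=2\Theta,\qquad\Theta:=G^{-1}\circ(G+\theta\psi).$$
For large $n$, $\Theta$ is an increasing diffeomorphism of $[0,1]$ with $\Theta'=(c+\theta\psi')/(c\circ\Theta)$.

Only the outcomes of treated individuals change. Given $Z=1$, the subdensity of $Y/2$ on $\{D=1\}$ at $x=\Theta(u)$ is $c(x)$ in the first model. In the second it is
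$$\frac{c(u)}{\Theta'(u)}=c(x)\,\frac{c(u)}{c(u)+\theta\psi'(u)}=c(x)\{1+O(\theta)\}.$$
So the likelihood ratio condition in (iii) holds for small $\vartheta$.

To expand $\Theta$, let $G_h(y):=y/2+\varepsilon h^\beta W(y)$. Then
$$(G_h^{-1})'=2+\varepsilon h^\beta V,\qquad\text{where } V\circ G_h=-2W'/G_h'.$$
For small $\varepsilon$, every derivative of $V$ is bounded uniformly in $h$. If $u=v+hy$ with $|y|\le2$, then $\psi(u)=1$ and $\Theta(u)=v+hG_h^{-1}(G_h(y)+\theta/h)$. Therefore
$$\Theta=\mathrm{id}+2\theta\psi+\varepsilon\vartheta h^{P+1}\Omega\left(\frac{\cdot-v}h\right),\qquad\Omega(y):=\int_0^1V(G_h(y)+x\theta/h)\,dx.$$
This formula also holds for $|y|>2$, because then $\Omega(y)=0$ and both $u$ and $\Theta(u)$ lie outside the support of $\varphi$. By (i), $|\Theta-\mathrm{id}|_{P+1}=O(\varepsilon+\theta)$. By (ii), both models belong to $\mathcal M_\beta^{\mathsf{sel}}$ for a small constant $\varepsilon$.

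The first model has $f=1$. In the second, the effect function $2\Theta-\mathrm{id}$ takes the value $v$ at a point $v+O(\theta)$. For $y=o(1)$ we have $\Omega'(y)=(V\circ G_h)'(0)+o(1)=-4+o(1)$. Hence $f(v)=1+8\varepsilon\vartheta h^P(1+o(1))$, and (iii) proves (a) for $\mathcal M_\beta^{\mathsf{sel}}$ when $\beta<1/2$.

*Step 5: The case $\beta\ge1/2$.* This is the classical construction. Let $h:=(\log n/n)^{1/(2P+1)}$ and choose $M\ge1/(Ch)$ points $v_l\in I$ at mutual distances of at least $2h$. Take $c\equiv1$ or $c\equiv1/2$ according to the subclass, and let
$$q_0=\mathrm{id},\qquad\delta^{(0)}=\mathrm{id},\qquad\delta^{(l)}=\mathrm{id}+\varepsilon h^{P+1}W'((\cdot-v_l)/h),\quad l=1,\dots,M,$$
where the superscript indexes the hypothesis. By (i) and (ii), these models lie in the subclass for small $\varepsilon$. The $l$-th density equals $1/(1+\varepsilon h^P)$ at $v_l$ and equals one outside $(v_l-h,v_l+h)$. The densities are thus $\varepsilon h^P/2$-separated in $\|\cdot\|_I$.

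The likelihood ratio of model $l$ to model $0$ is $1+O(\varepsilon h^P)$ on an event of probability $O(h)$, and one elsewhere. The sample divergences are therefore at most $C\varepsilon^2nh^{2P+1}\le(\log M)/10$ for small $\varepsilon$. Under these conditions, Theorem 2.5 of Tsybakov (2009) states that any estimator errs by at least half the separation, under some hypothesis, with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\left(\frac45-\frac1{\sqrt{5\log M}}\right).$$
This exceeds $1/3$ for large $n$. ∎

**Proof of Theorem 3.** (a) Work on $\mathcal E_n$. Call a term *negligible* if it is $o_p((nh)^{-1/2})$. This includes $\sigma/\sqrt h$ multiplied by any positive power of $h$ or of $\sigma/h$.

Let $t_j:=-H(u_j)$ and $H_j:=H-H(u_j)$. For $U_i\in A_j$, Lemma 3(b), (7) and (8) give
$$\widehat\Delta_i=\delta_{t_j}(U_i,D_i)-w_{D_i}(u_j)H_j(U_i)+O(\sigma^{3/2}+h^\beta\sigma\sqrt h).$$
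Between $\widehat\Delta_i-v$ and $\delta_{t_j}(U_i,D_i)-v$, the derivative $K_h'$ equals $K_h'(\Delta_i-v)+O(\sigma h^{-3})$. By the mean value theorem, up to negligible terms,
$$\widehat f_h(v)=\sum_j\mathbb P_n\Phi_{j,t_j}-\sum_j\mathbb P_n\zeta_j,\qquad\zeta_j(u,d):=K_h'(\delta(u)-v)\,w_d(u_j)H_j(u)\mathbf 1(u\in A_j).$$

Consider the first sum. By Lemma 4(a), $\mathbb P(\Phi_{j,t_j}-\Phi_{j,0})=O_p(n^{-1/2}h^{\beta-1})$, which is negligible because $\beta>1/2$. By (8), $\Phi_{j,t_j}-\Phi_{j,0}$ has Lipschitz constant $O(h^{-2}(\sigma/h+\sigma^\beta))$. By (11), we may therefore replace the first sum with $\sum_j\mathbb P_n\Phi_{j,0}=n^{-1}\sum_iK_h(\Delta_i-v)$.

For the second sum, cut $A_j$ into $O(h/\sigma)$ intervals of length at most $\sigma$. On each interval, $\zeta_j(\cdot,d)$ oscillates by $O(h^{-2}\sigma^{3/2})$, and the masses under $\mathbb P_n$ and $\mathbb P$ differ by $O(\sigma^{3/2})$. Since $|\zeta_j|\le C\sigma h^{-3/2}$, it follows that $(\mathbb P_n-\mathbb P)\zeta_j=O(\sigma^{3/2}/h)$, which is negligible. On $A_j$,
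$$\sum_d\mu_d(u)w_d(u_j)=\chi(u_j)\frac{\delta'(u)}{\delta'(u_j)}+O(h^\beta).$$
Substitute this into $\mathbb P\zeta_j$ and integrate by parts. Up to negligible terms, we obtain
$$\widehat f_h(v)-f_h(v)=(\mathbb P_n-\mathbb P)\psi_1+\int\psi_2\,dH,$$
where $\psi_1:=K_h(\delta-v)$ and $\psi_2:=\sum_j\{\chi(u_j)/\delta'(u_j)\}\psi_1\mathbf 1_{A_j}$. Since $n_1/n\to_pp$, the last integral equals, up to a negligible term,
$$\frac1n\sum_i\left(\frac{Z_i}p-\frac{1-Z_i}{1-p}\right)\{\psi_2(U_i)-\mathbb P\psi_2\}.$$
This average is uncorrelated with $\mathbb P_n\psi_1$, because $Z$ is independent of $U$. A change of variables gives
$$h\operatorname{Var}\psi_1(U)\to f(v)\int K^2,\qquad h\operatorname{Var}\psi_2(U)\to\sum_j\frac{\chi(u_j)^2}{|\delta'(u_j)|^{3}}\int K^2.$$
The summands are i.i.d. and bounded by $C/h$, and $nh\to\infty$. Lindeberg's theorem completes the proof of (a).

(b) The model belongs to $\mathcal M_\beta$ for suitable constants and a small interval $I$ around $v$. We have $m=1$, $u_1=v$, $\chi=2/c-p$, and $f_h(v)=f(v)=1$ for small $h$.

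Let $|t|\le C\sigma$ in (10). Then $B_t-B_0=O(|c(u^*)-c(u)|)$. The integral of this bound over $A_1$ is $O(h\sigma^\beta)$ if $\beta>0$ and $O(\sigma)$ if $\beta=0$. In both cases it is $o(h^{1+\beta})$. Also $K_h'(\delta_t-v)=K_h'(u-v)+o(h^{-2})$, $B_0=O(h^\beta)$, and
$$\sum_dB_0(u,d)=\chi(u)-\chi(v)=2(u-v)^\beta\mathbf 1(u>v).$$
Hence, uniformly in such $t$,
$$\Lambda_1'(t)=h^{\beta-1}\left\{2\int_0^1K'(x)x^\beta dx+o(1)\right\}.$$
Substitute this into (12). The remainder there, multiplied by $\sqrt nh^{1-\beta}$, is $O(h^{1/2-\beta}\sqrt{\log n})=o(1)$. The result follows from $\sqrt nH(v)\to_d\mathrm N(0,v(1-v)/\{p(1-p)\})$. ∎

## Appendix B Proof of the Theorem in Section 4

**Proof of Theorem 4.** (a) Condition on the instruments, with $n_0n_1>0$. The DKW inequality in each arm gives $\|H\|_\infty\le\tau$ with probability at least $1-\alpha$.

When sorted by $U_i$, the instruments form a uniformly random permutation. The increment of $H$ between two sample points whose ranks differ by $N$ is therefore a sum of $N$ draws without replacement from a population with mean zero and range $n_0^{-1}+n_1^{-1}$. By Theorems 2 and 4 of Hoeffding (1963), its absolute value exceeds $x$ with probability at most
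$$2\exp\left\{-\frac{2x^2}{N(n_0^{-1}+n_1^{-1})^2}\right\}.$$
This equals $2n^{-3}$ at $x=b(N)$. By a union bound, all increments obey their bounds with probability at least $1-1/n$.

Suppose that both events occur. By (4), $\Delta_i\in S_i$ for all $i$, so $K_h(\Delta_i-v)=0$ for every inactive $i$. The true ranks within a group $\mathcal G$ differ by at most $N_{\mathcal G}$, so $x_i=\Delta_i$ satisfies (5). Thus $\underline f_h(v)\le\widetilde f_h(v)\le\overline f_h(v)$ for all $v$ and $h$.

Let $F$ and $\mathbb F_n$ be the population and empirical distribution functions of the true ITEs. Then
$$\widetilde f_h(v)-f_h(v)=-\int K_h'(x-v)\{(\mathbb F_n-F)(x)-(\mathbb F_n-F)(v)\}\,dx.$$
The process $\mathbb F_n$ has the law of $\mathbb U_n\circ F$, and $F$ is $L$-Lipschitz on $J$. With (13), this gives $\|\widetilde f_h-f\|_I\le\rho_h$ with probability at least $1-n^{-2}$. There are at most $n$ bandwidths, and (a) follows.

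(b) Constants may now also depend on $\alpha$. Work on $\mathcal E_n$, and choose a dyadic $h$ within a factor of two of $r_n(\beta)^{1/P}$. For large $n$, $h\in\mathcal H_n$ and $n^{-1/2}/C\le\tau\le Cn^{-1/2}\le\sigma$.

By Lemma 3(a) and (6), every active individual has $U_i\in A_j$ for some $j$. For $x\in S_i$, the rank $R_i(x)$ lies between $\#\{l:U_l\le\min(U_i,\tilde u)\}$ and $\#\{l:U_l\le\max(U_i,\tilde u)\}$. By Lemmas 2 and 3(a), $R_i(x)=n\{u_j+O(h)\}$. The $u_j$ are at least $2\kappa h_0$ apart. For large $n$, the groups are therefore exactly the nonempty sets $\{i\text{ active}:U_i\in A_j\}$. Moreover, $N_{\mathcal G}\le Cnh$, so that $b(N_{\mathcal G})\le C\sigma\sqrt h$.

Take any $(x_i)$ that satisfies (5). For each $j$, there is $t_j\in[-\tau,\tau]$ such that $|T_i(x_i)-t_j|\le C\sigma\sqrt h$ for all active $i$ with $U_i\in A_j$. If there is no such $i$, set $t_j=0$.

We now assign values $x_i$ to the inactive individuals with $U_i\in A_j$. By (7) and (9), $T_i$ has opposite signs at the two ends of $\mathcal X_i$ and is bounded away from zero there. It is a step function whose jumps are at most $C/n\le\tau$. Hence there is $x_i\in S_i$ with $|T_i(x_i)-t_j|\le C/n$. Since $i$ is inactive, $K_h(x_i-v)=0$, so including these terms leaves the objective unchanged.

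By Lemma 3(b) and (7), for every $i$ with $U_i\in A_j$,
$$x_i=\delta_{t_j-H(u_j)}(U_i,D_i)+O(\sigma\sqrt h).$$
By Lemma 4, the objective in Step 3 of the algorithm equals
$$f_h(v)+O\left(\sigma/\sqrt h+(\tau+\|H\|_\infty)h^{\beta-1}\right),$$
uniformly over $v\in I$ and over all feasible $(x_i)$. Lemma 2 also gives $\nu_n(Lh)\le C\sigma\sqrt h$, so $\rho_h\le C(h^P+\sigma/\sqrt h)$. Therefore, on $\mathcal E_n$,
$$\sup_{v\in I}\operatorname{length}CB(v)\le C\left\{h^P+\sigma/\sqrt h+(n^{-1/2}+\|H\|_\infty)h^{\beta-1}\right\}.$$
Outside $\mathcal E_n$, the length is at most $L$. The result follows from $\mathrm E[\|H\|_\infty\mathbf 1_{\mathcal E_n}]\le Cn^{-1/2}$ and the choice of $h$. ∎
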